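# A Harmonic Law for Diversity-Based Ensemble Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many pruning methods choose classifiers from their accuracies and a diversity measure, and diversity exists at every order of correlation. We determine what each order is worth. Suppose that some weighted vote of a pool has margin $\theta$. A method sees the error correlations of the orders in a set $J$, which consists of $1,\dots,s$ and any further even orders. We prove that error $\varepsilon\le1/3$ can be guaranteed if and only if
$$\sum_{j\in J,\ j>\ln(1/\varepsilon)}\frac1j\ \ge\ \frac12\ln\frac1\theta\pm O(1).$$
A regularized vote achieves this, and no combination rule does better. In particular, exploiting a perfect sub-ensemble of $k$ classifiers takes label-free diversity of order $\Theta(k)$, or labelled statistics of order $\Theta(\sqrt k)$. We also determine the effect of noise, and show that no other definition of diversity, tabulated in advance, is essentially cheaper.

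**Key words:** diversity, ensemble pruning, higher-order correlation, Müntz polynomials

## 1 Introduction

The usual advice for building an ensemble is to look for members that are both accurate and diverse. Ensemble pruning turns this advice into algorithms: a pool of trained classifiers is summarized by statistics such as error rates and pairwise agreements, and a sub-ensemble is chosen from the summary [16, 25]. Whether diversity measures carry enough information for this task has long been disputed [12, 22].

Li, Yu and Zhou [14] interpreted pairwise diversity as a regularizer for voting, and built the DREP pruning method on this view. Since diversity also exists at higher orders [3, 26], they closed by asking how the theory extends to those orders. We study the question that underlies theirs: *if a pool contains a good ensemble, which orders of diversity must be known in order to exploit it?*

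In this paper we answer the question up to absolute constants in the margin $\theta$ of the good ensemble. Order $j$ is worth $1/j$. The orders below $\ell=\ln(1/\varepsilon)$ do not count towards reaching error $\varepsilon$, and the total required is $\frac12\ln(1/\theta)$. For small $\theta$ and $\varepsilon\le1/5$, this law and its version with noise give the following thresholds.

| Information available | Necessary and sufficient |
|---|---|
| Accuracies, and label-free diversity up to order $r$ | $r\asymp \ell/\theta$ |
| Labelled statistics up to order $r$ | $r\asymp \ell/\sqrt\theta$ |
| Label-free up to order $r$, labelled up to order $s\le r$, constant $\varepsilon$ | $rs\asymp1/\theta$ |
| Labelled up to order $r$, margin violated with probability $\eta\le\varepsilon/2$ | $r\asymp \ell/\sqrt\theta+\ell^2/(\theta\ln(1/\eta))$ |

The lower bounds allow exact statistics, unlimited computation and any way of combining the classifiers. They also extend to arbitrary statistics that are chosen in advance and measured with finite precision. As a by-product, we raise the exponent in the lower bound of Dagan and Feldman [4] for non-adaptive learning of large-margin halfspaces from $2/5$ to the optimal $1/2$.

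Section 2 reviews earlier work. Section 3 proves the law and its extensions. Section 4 shows that greedy forward selection attains it, and Section 5 concludes.

## 2 Related Work

One line of work selects ensembles from pairwise statistics. Examples are Kappa pruning [16], semi-definite pruning [25], and the minimization of the C-bound [7] or of the tandem bound [17]. Brown [3] and Zhou and Li [26] decomposed the information in an ensemble into interactions of all orders, and Wood et al. [23] placed diversity in a bias–variance decomposition. The value of the standard measures was questioned in [12, 22], and recently for language-model ensembles in [10]. At the other extreme, Balsubramani and Freund [1] found the minimax combination when the accuracies and all unlabelled predictions are known. None of these works determines which orders are needed. The sampling error of voting, which was the subject of the bound in [14], now has sharp estimates [8, 13]. Our question remains even with infinite data.

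A second line of work supplies our tools. Linial and Nisan [15] showed that intersections of order $\sqrt k$ approximately determine the probability of a union of $k$ events. Paturi [19] showed that approximating a majority takes linear degree. One-sided Chebyshev approximation of degree about $1/\sqrt\theta$ appears in learning theory in [9, 11]. The duality between polynomial approximation and moment matching is standard; see [24]. The quantity $\exp(-2\sum1/j)$ occurs in Newman's quantitative form of Müntz's theorem [18], and the use of Blaschke products in Lemma 3 comes from that subject [2].

The closest result we know is that of Dagan and Feldman [4]. They proved that learning halfspaces of Euclidean margin $\gamma$ from non-adaptive statistical queries costs $\exp(\Omega(\gamma^{-a}))$ for every $a<2/5$. We use two of their ideas: pairs of separable distributions with matching moments, and random sign changes to defeat arbitrary queries. To our knowledge, the harmonic law, the trade-off between labelled and label-free orders, and the tight bounds with noise are new.

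## 3 Orders of Diversity and Performance of Voting

### 3.1 Basics and Diversity Measure

An *instance* is a distribution on $\mathcal X\times\{-1,+1\}$ together with a pool $h_1,\dots,h_n:\mathcal X\to[-1,1]$. The pool is *hard* if all outputs are $\pm1$. Put $z_i=yh_i(x)$. A probability vector $w$ defines the vote $f_w=\sum_iw_ih_i$, whose margin is $\langle w,z\rangle$ and whose error is $P(\langle w,z\rangle\le0)$. The instance is *$(\theta,\eta)$-separable* if $P(\langle w,z\rangle<\theta)\le\eta$ for some $w$. It is *$\theta$-separable* if this holds with $\eta=0$.

**Definition 1.** The *correlation of order $j$* is the array
$$M_j=\big(E[z_{i_1}\cdots z_{i_j}]\big)_{1\le i_1,\dots,i_j\le n}.$$

Thus $M_1$ records the accuracies. For even $j$ the label cancels, so $M_j$ measures label-free diversity. The entries of $M_2$ are the population values of the pairwise measure `diff` of [14].

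**Definition 2.** Let $J$ be a finite set of positive integers containing 1. A *$J$-rule* receives $(M_j)_{j\in J}$ and returns, possibly at random, a *combiner* $\phi:[-1,1]^n\to\{\pm1\}$. Its error is the probability that $\phi(h_1(x),\dots,h_n(x))\ne y$. For $\eta\le\varepsilon$, the *critical margin* $\theta^*(J,\varepsilon,\eta)$ is the infimum of those $\theta\in(0,1]$ for which some $J$-rule has error at most $\varepsilon$ on every $(\theta,\eta)$-separable instance. We omit $\eta$ when it is zero.

The value $\theta=1$ always qualifies. In that case some $h_i$ has $Ez_i\ge1-2\eta$, and comparing $h_i$ with a uniform threshold in $[-1,1]$ gives error at most $\eta$.

Call $J$ *admissible* if it is the union of $\{1,\dots,s\}$, for some $s\ge1$, and a finite set of even numbers. For hard pools $M_j$ determines $M_{j-2}$, so the admissible sets that matter there are
$$J_{r,s}=\{1,\dots,s\}\cup\{2,4,\dots,2\lfloor r/2\rfloor\},\qquad1\le s\le r.$$
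Define
$$W_J(\lambda)=\sum_{j\in J,\ j>\lambda}\frac1j .$$
The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. Summing over even and odd orders separately gives
$$e^{2W_{J_{r,s}}(\lambda)}\asymp\max\{1,r/\lambda\}\cdot\max\{1,s/\lambda\}\qquad(\lambda\ge1).\tag{1}$$

### 3.2 Theoretical Results

We first list the classical facts that we need [2, 21]. Write $\mathrm{Ch}_m$ for the Chebyshev polynomial of degree $m$, and $q_j$ for the coefficient of $t^j$ in a polynomial $Q$.

**(F1)** A nonzero combination of $m$ distinct powers has at most $m-1$ positive zeros. If it has $m-1$, its coefficients are nonzero and alternate in sign. Consequently, Chebyshev's alternation theorem applies to such powers on any compact interval of positive numbers.

**(F2)** For distinct $\gamma,\gamma_1,\dots,\gamma_m>-1/2$, the $L^2[0,1]$ distance from $t^\gamma$ to the span of the $t^{\gamma_i}$ is
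$$(2\gamma+1)^{-1/2}\prod_i\frac{|\gamma-\gamma_i|}{\gamma+\gamma_i+1}.$$

**(F3)** Let $\deg Q\le m$ and $|Q|\le1$ on $[a,b]$, where $0<a<b$. Then each $|q_j|$ is at most the absolute value of the corresponding coefficient of $\mathrm{Ch}_m\big(\frac{a+b-2t}{b-a}\big)$. In particular, $|Q(0)|\le\cosh(2m\operatorname{artanh}\sqrt{a/b})$. For $[a,b]=[1/2,1]$, we get $\sum_j|q_j|\le\mathrm{Ch}_m(7)\le14^m$.

**(F4)** If $\deg Q\le m$ and $|Q|\le1$ on $[-1,1]$, then $|Q'|\le m^2$ on $[-1,1]$ and $|q_j|\le m^j/j!$.

Let $\mathcal P_J$ be the span of $1$ and the powers $t^j$, $j\in J$. For $0<\theta<1$, put
$$K_J(\theta)=\max\{Q(0):Q\in\mathcal P_J,\ |Q|\le1\text{ on }[\theta,1]\}.$$
The extremal polynomial will serve as a loss function on margins. The next lemma shows that it also behaves correctly on negative margins, where its definition imposes nothing.

**Lemma 1.** *Let $J$ be admissible and $K=K_J(\theta)$. There is $T\in\mathcal P_J$ with $T(0)=K$ and $|T|\le1$ on $[\theta,1]$ such that, with $a=-T'(0)$:*

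*(i) $T$ is convex and decreasing on some interval $[0,t_1]$, where $\theta<t_1\le1$, $T(\theta)=1$ and $T(t_1)=-1$;*

*(ii) the coefficient of $t^j$ in $T$ is negative for every odd $j\in J$;*

*(iii) $T(t)\ge\max\{-1,K-at\}$ on $[-1,1]$.*

*Proof.* Let $m=|J|$. Let $P$ be the best uniform approximation to 1 on $[\theta,1]$ from the span of the $t^j$, $j\in J$. Its error is $1/K$. Put $T=K(1-P)$. By (F1), $T$ takes the values $\pm1$ alternately at points $\theta\le t_0<\dots<t_m\le1$.

Hence $T$ has $m$ zeros in $(t_0,t_m)$, it has no other positive zero, and its coefficients alternate. Since $T(0)>0$, we have $T(t_0)=1$. The exponents $0,1,\dots,s$ are consecutive and include all the odd ones, which proves (ii).

The derivative $T'$ has $m$ terms, so $t_1,\dots,t_{m-1}$ are all its positive zeros. Thus $T$ is strictly decreasing on $[0,t_1]$, which forces $t_0=\theta$. If $m=1$, then $T$ is linear. Otherwise $T''$ has $m-1$ terms, and Rolle's theorem places all its $m-2$ positive zeros to the right of $t_1$. Its lowest coefficient is positive. This proves (i).

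Convexity gives $T(t)\ge K-at$ on $[0,t_1]$. On $[t_1,1]$ we have $K-at\le T(t_1)=-1\le T(t)$. Finally, for $t\in[0,1]$, part (ii) gives $T(-t)\ge T(t)+2at\ge K+at$. □

**Lemma 2.** *Let $J$ be admissible. For every $\lambda\ge1$,*
$$K_J(\theta)\ge\big(\theta e^{2W_J(\lambda)-5}\big)^\lambda.$$
*Moreover, $\alpha(\theta)=\frac{K_J(\theta)-1}{K_J(\theta)+1}$ satisfies $\alpha(\theta)\ge\theta$, and $\alpha(\theta)\ge(\theta/\theta')\alpha(\theta')$ for $\theta\le\theta'<1$.*

*Proof.* Apply (F2) with $\gamma=\lambda-1/2$ and the exponents $\gamma+j$, $j\in J$. This gives a function $V=t^\gamma-\sum_jc_jt^{\gamma+j}$ with
$$\|V\|_2=(2\lambda)^{-1/2}\prod_{j\in J}(1+2\lambda/j)^{-1}.$$
The polynomial $Q(t)=(\gamma+1)t^{-\gamma-1}\int_0^tV$ belongs to $\mathcal P_J$, and $Q(0)=1$. By Cauchy–Schwarz, on $[\theta,1]$,
$$|Q(t)|\le(\lambda+\tfrac12)\,t^{-\lambda}\|V\|_2\le e^\lambda\theta^{-\lambda}\prod_{j\in J}(1+2\lambda/j)^{-1}.$$
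Since $\ln(1+u)\ge u-u^2/2$ and $\sum_{j>\lambda}j^{-2}\le2/\lambda$, we have $\prod_{j\in J}(1+2\lambda/j)\ge e^{2\lambda W_J(\lambda)-4\lambda}$. The first claim follows.

Next, suppose that $U\in\mathcal P_J$ has $U(0)=0$ and $b\le U\le1$ on $[\theta,1]$, where $0<b<1$. Then the polynomial $(1+b-2U)/(1-b)$ shows that $\alpha(\theta)\ge b$. Taking $U=t$ gives $\alpha(\theta)\ge\theta$.

For the last claim, take $U=(K-T)/(K+1)$, with $T,K$ from Lemma 1 at $\theta'$. This function is concave on $[0,\theta']$, at least $\alpha(\theta')$ on $[\theta',1]$, and at most 1 on $[0,1]$. So $b=(\theta/\theta')\alpha(\theta')$ is allowed. □

The next two lemmas bound polynomials in $\mathcal P_J$ from the other side. They hold for every finite set $J$ of positive integers.

**Lemma 3.** *There is an absolute constant $C_1\ge1$ such that, if $Q\in\mathcal P_J$ and $|Q|\le1$ on $[0,1]$, then*
$$|q_j|\le\big(C_1e^{2W_J(j)}\big)^j\qquad(j\in J).$$

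*Proof.* Fix $j$, let $l$ range over $J\setminus\{j\}$, and put
$$G(\zeta)=\frac{\zeta}{(1+\zeta)^2}\prod_l\frac{l-\zeta}{l+\zeta}.$$
This rational function vanishes at infinity and has its poles at negative integers. It is therefore the Laplace transform of an exponentially decaying function $g$ supported on $[0,\infty)$. Since $G$ vanishes at 0 and at every $l$,
$$|q_jG(j)|=\Big|\int_0^\infty Q(e^{-u})g(u)\,du\Big|\le\|g\|_1.\tag{2}$$

To bound $\|g\|_1$ independently of $J$, we centre $g$ at $u_0=2\sum_l1/l$. The Fourier transform of $g(\cdot+u_0)$ is
$$\Gamma(\omega)=\frac{i\omega}{(1+i\omega)^2}e^{i\varphi(\omega)},\qquad\varphi(\omega)=2\sum_l\Big(\frac\omega l-\arctan\frac\omega l\Big).$$
Here
$$0\le\varphi'(\omega)=2\sum_l\frac1l\cdot\frac{\omega^2}{l^2+\omega^2}\le2\sum_l\frac1l\Big(\frac{|\omega|}l\Big)^{1/4}\le10|\omega|^{1/4}.$$
Hence $|\Gamma|+|\Gamma'|\le C(1+|\omega|)^{-3/4}$. By Cauchy–Schwarz and Plancherel,
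$$\|g\|_1^2\le\pi\int(1+u^2)g(u+u_0)^2du=\frac12\int\big(|\Gamma|^2+|\Gamma'|^2\big)d\omega\le C.$$

It remains to bound $1/|G(j)|$. Every factor $(l+j)/|l-j|$ is at least 1. So the product of those with $l\le2j$ is at most the product over all integers in $[1,2j]\setminus\{j\}$, which equals $(3j)!/(2\,(j!)^3)\le27^j$. For $l>2j$,
$$\ln\frac{l+j}{l-j}\le\frac{2j}l+\frac{j^2}{l^2}.$$
Therefore $1/|G(j)|\le4j\cdot27^je^{j/2}e^{2jW_J(j)}$, and (2) completes the proof. □

**Lemma 4.** *Let $\lambda\ge1$ be an integer and $\rho=e^{-2W_J(\lambda)}/(30C_1)$. If $Q\in\mathcal P_J$ and $|Q|\le1$ on $[\rho/2,1]$, then $\sum_j|q_j|\rho^j\le2\cdot14^\lambda$.*

*Proof.* Call the sum $S$, and let $B=\max_{[0,1]}|Q|$. Then $B\le\max\{1,S\}$. By Lemma 3, the terms with $j>\lambda$ contribute at most $30^{-\lambda}B$ to $S$. The remaining terms of $Q$ form a polynomial of degree at most $\lambda$, bounded by $1+30^{-\lambda}B$ on $[\rho/2,\rho]$. By (F3),
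$$S\le14^\lambda(1+30^{-\lambda}B)+30^{-\lambda}B\le14^\lambda+B/2.$$
If $S>1$, then $B\le S$ and the claim follows. If $S\le1$, it is immediate. □

We now turn polynomial inequalities into pools that no rule can tell apart. Let $\mathcal F_J$ be the space of polynomials in two variables whose monomials have total degree in $J\cup\{0\}$. Put $p=(\theta,-\theta)$ and $\mathbb G_k=\{-1,-1+2/k,\dots,1\}$.

**Lemma 5.** *Let $\Omega\subseteq[\theta,1]^2$ and $\Omega'\subseteq[-1,1]^2$ be nonempty compact sets, and let $R,\eta\ge0$. Suppose that*
$$|F(p)-F(-p)|\le2R\max_\Omega|F|+\eta\max_{\Omega'}|F|\qquad(F\in\mathcal F_J).\tag{3}$$
*Then there are two $(\theta,\eta)$-separable instances with the same $(M_j)_{j\in J}$ on which every combiner has average error at least $1/(2+2R+\eta)$.*

*If $J=J_{r,s}$ and $\Omega\cup\Omega'\cup\{p\}\subseteq\mathbb G_k^2$, the pools can be taken hard, with $2k$ classifiers. In each instance, $k$ of them form the separating vote with equal weights.*

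*Proof.* By the Hahn–Banach and Riesz theorems, $F(p)-F(-p)=\int F\,d\nu$ for all $F\in\mathcal F_J$, where $\nu=\nu_1+\nu_2$. Here $\nu_1$ is a signed measure on $\Omega$ of total variation at most $2R$, and $\nu_2$ is one on $\Omega'$ of total variation at most $\eta$. Taking $F=1$ shows that $\nu^+$ and $\nu^-$ have the same mass $m\le R+\eta/2$. Define
$$P_1=\frac{\delta_p+\nu^-}{1+m},\qquad P_2=\frac{\delta_{-p}+\nu^+}{1+m}.$$
These probability measures agree on $\mathcal F_J$. Under $P_b$, coordinate $b$ is below $\theta$ with probability at most $\eta$.

In instance $b$, draw $z\sim P_b$ and an independent uniform label $y$, and set $x=yz$ and $h_i(x)=x_i$. The events $z=p$ and $z=-p$ produce the same distribution of $x$, with opposite labels. The two conditional errors of any combiner therefore sum to 1. Its average error is at least $1/(2+2m)$.

For hard pools, replace each coordinate $u$ of $z$ by a uniformly random string of $k$ signs with mean $u$, independently for the two coordinates. The preceding error argument is unchanged. By Newton's identities, the expected product of $b$ distinct signs in such a string is a polynomial in $u$ with degrees in $\{b,b-2,\dots\}$. Hence, for $j\in J_{r,s}$, every entry of $M_j$ is the expectation of a member of $\mathcal F_{J_{r,s}}$, and so is the same in both instances. □

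Passing to the grid costs little. Suppose that $\deg F\le r$, $k\ge200r^2$, and $\theta\in\mathbb G_k\cap(0,1/2]$. On either square, $[\theta,1]^2$ or $[-1,1]^2$, (F4) bounds both partial derivatives by $4r^2\max|F|$. Every point of the square is within $1/k$ of one of its grid points in each coordinate. Thus
$$\max_{\text{square}}|F|\le1.05\max_{\text{square}\,\cap\,\mathbb G_k^2}|F|.\tag{4}$$

**Theorem 1.** *For every admissible $J$ and every $0<\varepsilon<1/2$,*
$$\theta^*(J,\varepsilon)\asymp(1-2\varepsilon)\exp\Big(-2\sum_{j\in J,\ j>\ln(1/\varepsilon)}\frac1j\Big).$$
*The lower bound does not need admissibility. For $J=J_{r,s}$ it holds with hard pools of $O(r^2+1/\theta)$ classifiers.*

*Proof.* Write $\ell=\ln(1/\varepsilon)$ and $W=W_J$.

*Upper bound.* Take $T,K,a$ from Lemma 1, and write $T=K+\sum_ja_jt^j$. The rule chooses a probability vector $w$ minimizing
$$E\,T(\langle w,z\rangle)=K+\sum_{j\in J}a_j\langle M_j,w^{\otimes j}\rangle.\tag{5}$$
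On a $\theta$-separable instance the minimum is at most 1. By Lemma 1(iii), $1+T$ is nonnegative on $[-1,1]$ and at least $1+K$ on $[-1,0]$. Hence
$$P(\langle w,z\rangle\le0)\le\frac2{1+K}.\tag{6}$$

A random threshold removes the factor 2. Predict $\operatorname{sign}(f_w(x)-\xi)$, with $\xi$ uniform on $[-b,b]$ and $b=(K+1)/a$. At margin $t$ the error probability is at most
$$\frac{(b-t)_+}{2b}\le\frac{1+T(t)}{2(1+K)}.$$
So the rule has error at most $1/(1+K)=(1-\alpha(\theta))/2$.

Suppose $\ell\ge1$, and take $\theta=e^{6-2W(\ell)}$. Either $\theta\ge1\ge\theta^*$, or Lemma 2 gives $K\ge1/\varepsilon$. In both cases $\theta^*\le\theta$. This suffices because $1-2\varepsilon>1/4$.

Suppose $\ell<1$. Then $1-2\varepsilon<1/3$. Put $\theta'=e^{6-2W(1)}=e^{8-2W(\ell)}$. If $\theta'<1$, Lemma 2 gives $\alpha(\theta')\ge(e-1)/(e+1)>1/3$, and then $\alpha(\theta)\ge1-2\varepsilon$ at $\theta=3(1-2\varepsilon)\theta'$. If $\theta'\ge1$, the smaller value $\theta=1-2\varepsilon$ works, because $\alpha(\theta)\ge\theta$.

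*Lower bound.* Take $\lambda=\lceil\ell/3\rceil$ and $\rho$ as in Lemma 4. Then $14^\lambda\le14/\varepsilon$. Also $W(\lambda)\le W(\ell)+\ln3$, so $\rho\ge ce^{-2W(\ell)}$.

Let $\theta\le\rho/28$, and let $F\in\mathcal F_J$ satisfy $|F|\le1$ on $[\theta,1]^2$. Write $F_j$ for its homogeneous part of degree $j$. For $v\in[1/2,1]$, the polynomial $t\mapsto F(t,tv)$ belongs to $\mathcal P_J$ and is bounded by 1 on $[\rho/2,1]$. Lemma 4 gives
$$|F_j(1,v)|\le2\cdot14^\lambda\rho^{-j}\qquad(1/2\le v\le1).$$
Since $F_j(1,v)$ has degree at most $j$ in $v$, (F3) gives $|F_j(1,-1)|\le2\cdot14^{\lambda+j}\rho^{-j}$. Therefore
$$|F(p)-F(-p)|\le4\cdot14^\lambda\sum_{j\ge1}(14\theta/\rho)^j\le112\cdot14^\lambda\theta/\rho.$$
So (3) holds with $\Omega=[\theta,1]^2$, $\eta=0$ and $R=60\cdot14^\lambda\theta/\rho$, with a factor 1.05 to spare.

If $\theta\le c(1-2\varepsilon)e^{-2W(\ell)}$ and $c$ is small enough, then $\theta\le\rho/28$ and $R<(1-2\varepsilon)/(2\varepsilon)$. By Lemma 5, every $J$-rule has error greater than $\varepsilon$ on one of two $\theta$-separable instances.

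For hard pools, halve $c$, take $k=\lceil\max\{200r^2,2/\theta\}\rceil$, replace $\theta$ by a point of $\mathbb G_k\cap[\theta,2\theta]$, and use (4). □

**Corollary 1.** *For $\varepsilon\le1/3$ and $\ell=\ln(1/\varepsilon)$, on hard pools as well as general ones,*
$$\theta^*(J_{r,s},\varepsilon)\asymp\min\{1,\ell/r\}\cdot\min\{1,\ell/s\}.$$

*Proof.* Combine Theorem 1 with (1). □

### 3.3 Small Ensembles, Noise and Other Measures

In pruning, the size of the good ensemble is a more natural parameter than its margin. Call a sub-ensemble of a hard pool *perfect* if a strict majority of its members is correct with probability one.

We use the following consequence of Rakhmanov's theorem [20]. Divide an interval into $N$ equal cells. A polynomial of degree at most $N/2$ that is bounded by 1 at their midpoints is bounded by an absolute constant $C_2$ on the central three quarters of the interval.

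**Theorem 2.** *Consider hard pools containing a perfect sub-ensemble of at most $k$ members. If $k\le c\,rs$, some $J_{r,s}$-rule always returns a sub-ensemble of at most $k$ members with error at most $1/5$. If $k\ge C\,rs$, every $J_{r,s}$-rule has error greater than $1/5$ on some such pool of at most $2k$ classifiers.*

*Proof.* For the first claim, put $\theta=1/(k+1)$ and minimize (5) over sub-ensembles of at most $k$ members. Inequality (6) still holds. Lemma 2 with $\lambda=3$, together with (1), gives $K\ge9$ when $c$ is small.

For the second claim, we may assume that $k$ is odd. Put $\theta=1/k$ and $\Xi=\{2/k,4/k,\dots,(k-1)/k\}$. Given $F\in\mathcal F_{J_{r,s}}$, define
$$Q(t)=F(t+\theta,t-\theta)-F(t-\theta,t+\theta).\tag{7}$$
This expression is odd in $\theta$, so $Q\in\mathcal P_{J'}$ for $J'=\{j-1:j\in J_{r,s},\ j\ge2\}$. Moreover, $Q(0)=F(p)-F(-p)$. For $t\in\Xi$, both arguments in (7) lie in $\Omega=[\theta,1]^2\cap\mathbb G_k^2$. By Lemma 5 with $R=5/4$, it suffices to show that $|Q|\le1$ on $\Xi$ implies $|Q(0)|\le5/4$.

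We first prove a derivative bound. Let $V=\sum v_jt^j\in\mathcal P_{J'}$ satisfy $|V|\le1$ on $[0,1]$. Since $W_{J'}\le W_{J_{r,s}}+1$, Lemma 3 and (1) give $|v_j|\le(A/j)^j$ for $j\ge1$, with $A=C\,rs$. We claim that
$$|V'|\le11A\quad\text{on }[0,1/2].\tag{8}$$
For $t\le1/A$, termwise differentiation gives $|V'(t)|\le2A$. For larger $t$, truncate $V$ at degree $m=\lceil4At\rceil\le5At$. The discarded part is bounded by $\sum_{j\ge1}2^{-j}=1$ on $[0,2t]$, and its derivative at $t$ is bounded by $t^{-1}\sum_jj4^{-j}\le A$. The retained part is bounded by 2 on $[0,2t]$. By (F4) with $j=1$, its derivative at the midpoint $t$ is bounded by $2m/t\le10A$. This proves (8).

Now let $|Q|\le1$ on $\Xi$, and put $B=\max_{[0,1/2]}|Q|$. The points of $\Xi$ are the cell midpoints of $[1/k,1]$, so $|Q|\le C_2$ on $[1/4,1/2]$ when $k/r$ is large. Applying (8) to a multiple of $Q(t/2)$ gives $|Q'|\le22AB$ on $[0,1/4]$. Every point of that interval is within $2/k$ of $\Xi\cap[0,1/4]$, so $|Q|\le1+44AB/k$ there.

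For $k\ge88A$, it follows that $B\le\max\{C_2,2\}$. Hence $|Q(0)|\le5/4$ once $k/A$ is large enough. □

The next result shows how noise erodes the advantage of labelled statistics. In comparison with Corollary 1, they behave as though their order were capped at $\ln(1/\eta)$.

**Theorem 3.** *Let $\varepsilon\le1/5$ and $0<\eta\le\varepsilon/2$. Put $\ell=\ln(1/\varepsilon)$ and $\Lambda=\ln(1/\eta)$. On hard pools as well as general ones,*
$$\theta^*(\{1,\dots,r\},\varepsilon,\eta)\asymp\min\Big\{1,\frac{\ell^2}{r\min\{r,\Lambda\}}\Big\}.$$

*Proof.* *Upper bound.* Since $\theta^*\le1$, we need only consider margins $\theta<1$. The rule again minimizes the expectation of a polynomial in the margin.

Suppose first that $\Lambda\le30\ell$. It suffices to reach error $\varepsilon$ with degree $O(\ell/\theta)$. By the standard approximation of a step function [5], there is a polynomial of that degree that maps $[-1,1]$ into $[0,1]$, is at least $1-\varepsilon/4$ on $[-1,0]$, and is at most $\varepsilon/4$ on $[\theta,1]$. The minimizing vote has error at most $(\eta+\varepsilon/4)/(1-\varepsilon/4)\le\varepsilon$.

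Now suppose that $\Lambda>30\ell$. Put $m=\min\{r,\lfloor\Lambda/3\rfloor\}$ and $\theta=100\ell^2/(rm)$. As $\theta<1$, we have $m\ge9\ell$. Let $b$ be the largest odd integer with $m(2b-1)\le r$, so that $b\ge r/(5m)$. Define
$$I(t)=\int_0^t\big(\mathrm{Ch}_b(u)/u\big)^2du,\qquad S(t)=I(t)/I(1).$$
The polynomial $S$ is odd and increasing, and has degree $2b-1$.

For $0\le u\le1$, we have $|\mathrm{Ch}_b(u)|=|\sin(b\arcsin u)|\le\min\{1,bu\}$. This quantity is at least $2bu/\pi$ when $u\le1/b$. Hence $I(1)\le2b$, and
$$S(\theta)\ge\theta_1:=\tfrac15\min\{1,b\theta\},\qquad m\sqrt{\theta_1}\ge2\ell.$$
Use the loss
$$1+\mathrm{Ch}_m\Big(\frac{1+\theta_1-2S(t)}{1-\theta_1}\Big),$$
which has degree at most $r$. On $[-1,1]$ it lies between 0 and $1+10^m\le1+1/\eta$. It is at most 2 on $[\theta,1]$, and at least $\frac12e^{2m\sqrt{\theta_1}}$ on $[-1,0]$. Its minimum expectation is therefore at most 3, and the minimizing vote has error at most $6e^{-4\ell}\le\varepsilon$.

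*Lower bound.* If $\Lambda>r$, use Corollary 1. Otherwise let $\theta\le c\ell^2/(r\Lambda)$, $m=\lceil2\Lambda\rceil$ and $\rho=m/(2e^2r)\le1/2$.

Given $F$ of degree at most $r$, let $A$ and $B$ be the maxima of $|F|$ on $[\theta,1]^2$ and $[-1,1]^2$, and define $Q$ by (7). Then $|Q|\le2A$ on $[2\theta,\rho]$ and $|Q|\le2B$ on $[-1/2,1/2]$. By (F4),
$$\sum_{j>m}|q_j|\rho^j\le2B\sum_{j>m}(2er\rho/j)^j\le2Be^{-m}.$$
Applying (F3) to the terms of degree at most $m$ gives
$$|Q(0)|\le2R_0(A+Be^{-m}),\qquad R_0=\cosh\big(2m\operatorname{artanh}\sqrt{2\theta/\rho}\big).$$
Since $2\theta/\rho\le2e^2c\,\ell^2/\Lambda^2$ and $\ell\le\Lambda$, a small $c$ ensures $R_0\le\varepsilon^{-1/10}$.

Put $R=1.05\,\varepsilon^{-1/10}$. Then $2Re^{-m}\le2R\eta^2\le\eta$, so (3) holds with a factor 1.05 to spare. Also $2+2R+\eta<1/\varepsilon$. Lemma 5 finishes the proof. Hard pools are obtained from (4), as in Theorem 1. □

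One might hope that a better definition of diversity would escape these bounds. To cover all definitions by averages, call $E\,g(y,h_1(x),\dots,h_n(x))$ a *statistic*, where $g$ is any function into $[-1,1]$. It is *label-free* if $g$ ignores $y$.

A *tabulating rule* chooses $L$ statistics in advance, possibly at random. It receives each with an arbitrary additive error of at most $\tau\le1$, and returns a combiner. Its *cost* is $L/\tau^2$. This is the non-adaptive statistical query model of [4].

**Theorem 4.** *Let $\theta\le c$ and $n\ge C\theta^{-4}$. The least cost of guaranteeing error $1/3$ on $\theta$-separable hard pools of size $n$ is $n^{\Theta(1/\sqrt\theta)}$. If the statistics must be label-free, and the exact accuracies are supplied at no cost, the least cost is $n^{\Theta(1/\theta)}$.*

*Proof.* Take $s=r$ in the first case and $s=1$ in the second.

For the upper bounds, Lemma 2 and (1) give $K_{J_{r,s}}(\theta)\ge11$ for some $r$ with $rs=O(1/\theta)$. Request the at most $2n^r$ entries of the $M_j$, with $\tau=14^{-r}$. By (F3), they determine (5) to within 1, uniformly in $w$. The selected vote therefore has $E\,T\le3$, and its error is at most $4/(1+K)\le1/3$. This part holds for every $n\ge2$.

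For the lower bounds, apply the proof of Theorem 1 with $\varepsilon=2/5$. For some $r$ with $rs\asymp1/\theta$, it gives two hard instances with $d=2k=O(r^2+1/\theta)$ classifiers. They have equal correlations of the orders in $J_{r,s}$, and every combiner has average error above $2/5$ on them.

Let $n'=\lfloor n/2\rfloor$. Choose a uniform injection $\pi:\{1,\dots,d\}\to\{1,\dots,n'\}$ and uniform signs $\sigma\in\{\pm1\}^{n'}$, common to both instances. Set $z'_{\pi(i)}=\sigma_{\pi(i)}z_i$, and fill the other coordinates with independent uniform signs. Put $x=yz'$. The new pool consists of all $x_i$ and $-x_i$, with one duplicate if $n$ is odd. Separability, equality of accuracies and the error bound are all preserved.

Any statistic equals $E\,G(z')$ for a function $G$ with $|G|\le1$ that does not depend on $\pi$ or $\sigma$. If the statistic is label-free, $G$ is even. In terms of the Fourier coefficients of $G$, its values on the two instances differ by
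$$D=\sum_{I\subseteq\operatorname{im}\pi}\widehat G(I)\,\Delta(\pi^{-1}I)\prod_{i\in I}\sigma_i,$$
where $\Delta$ is the difference of the corresponding moments of $z$, and $|\Delta|\le2$. In both cases, all terms with $|I|\le r$ vanish. Averaging over $\sigma$ and then over $\pi$ gives
$$E\,D^2\le4\sum_{|I|>r}\widehat G(I)^2(d/n')^{|I|}\le4(d/n')^{r+1}.$$

Suppose that $L/\tau^2\le(n'/d)^{r+1}/40$. With probability at least $9/10$, all $L$ differences are then at most $\tau$, so the same answers are valid for both instances. The average error is at least $\frac9{10}\cdot\frac25>\frac13$. Every successful rule therefore has
$$L/\tau^2>(n'/d)^{r+1}/40.\tag{9}$$
The assumption on $n$ gives $n'/d\ge\sqrt n$, and both lower bounds follow. □

**Corollary 2.** *Consider learning halfspaces on $\{\pm1\}^{N}$ with small Euclidean margin $\gamma$, to error $1/3$, from non-adaptive statistical queries. Cost $\exp(\Omega(\gamma^{-1/2}))$ is necessary already for some $N=O(1/\gamma)$. Cost $(2N)^{O(\gamma^{-1/2})}$ suffices for every $N$.*

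*Proof.* In the preceding construction take $s=r$, $\theta=2\gamma$ and $N=n'=4k$. The separating vector $w$ has $k$ entries $\pm1$ and is zero elsewhere. Thus $y\langle w,x\rangle\ge\theta k=\gamma\|w\|_2\|x\|_2$, and (9) gives cost at least $2^{r+1}/40$.

Conversely, $\|w\|_1\le\|w\|_2\|x\|_2$ on the cube. Euclidean margin $\gamma$ therefore makes the pool $\{\pm x_i\}$ $\gamma$-separable, and the upper bound of Theorem 4 applies. □

### 3.4 Remarks and Discussions

In the hard instances of Lemma 5, the label is uniform and independent of $z$. The two instances therefore have the same contingency table for any $r$ classifiers, and the same table for the label together with any $s$ classifiers. Our lower bounds thus cover every function of these tables, including $\kappa$-statistics, $Q$-statistics and interaction informations of the corresponding orders.

For $J=\{1,2\}$, Theorem 1 gives $\theta^*\asymp1-2\varepsilon$. At small margins, the best error that pairwise diversity can guarantee is therefore $1/2-\Theta(\theta)$. The best single member of a hard pool already achieves $1/2-\theta/2$. This gives a quantitative form to the doubts in [12, 22].

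For real-valued pools, Theorem 1 yields an analogue of Müntz's theorem. Let $D$ be an infinite set of even orders. Accuracies together with finitely many orders from $D$ suffice for every margin and every positive error if and only if $\sum_{j\in D}1/j=\infty$. Twice the primes are enough, whereas the even squares are not.

These are worst-case statements about summaries of the data. They do not apply to methods that return to labelled data to evaluate each new sub-ensemble, as the error-reduction step of DREP does. They show that low-order diversity cannot replace that step.

## 4 Greedy Pruning with Higher-Order Diversity

The objective (5) need not be convex. We now modify it so that greedy selection, in the form of Frank–Wolfe steps [6], is enough.

Let $J$ be admissible, and take $T,K,a,t_1$ from Lemma 1 at margin $\theta/2$. Lemma 2 gives $K>1$. Define
$$U(t)=T(t/2)-T(t)+\frac{2(K-T(t))}{K-1},\qquad g(t)=\frac{U(t)}t.$$
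The polynomial $g$ involves only the powers $t^{j-1}$ with $j\in J$. Hence the score
$$S_i(w)=E\big[g(\langle w,z\rangle)\,z_i\big]$$
can be computed from $(M_j)_{j\in J}$. For $J=\{1,2\}$, it is a positive multiple of $Ez_i$ minus a positive multiple of $E[h_if_w]$. The latter is DREP's diversity criterion, and the trade-off between the two terms is now fixed by $\theta$.

Let $\beta\ge1$ bound $|g|$ and $|g'|$ on $[-1,1]$.

**Algorithm 1.** Greedy pruning from correlations

*Input:* $(M_j)_{j\in J}$ and $\theta$. *Output:* a weighted sub-ensemble $w$.

1. Put all the weight on one classifier, and set $\kappa=1/(4\beta)$.
2. Find $i$ maximizing $S_i(w)$.
3. If $S_i(w)\le\sum_lw_lS_l(w)+1$, return $w$.
4. Replace $w$ by $(1-\kappa)w+\kappa e_i$, and go to step 2.

**Proposition 1.** *Algorithm 1 stops after at most $16\beta^2$ updates, whatever the size of the pool. On a $\theta$-separable instance, its vote has error at most $7/(K_J(\theta/2)+3)$.*

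*Proof.* Let $\psi'=-g$. By Taylor's theorem, each update lowers $E\,\psi(\langle w,z\rangle)$ by at least $\kappa-2\beta\kappa^2=1/(8\beta)$. The range of $\psi$ on $[-1,1]$ has length at most $2\beta$. This bounds the number of updates.

The error bound is trivial for $K<3$, so assume $K\ge3$. On $[\theta,1]$, both $|T(t)|$ and $|T(t/2)|$ are at most 1, so $0\le U\le6$. On $[0,\theta]$, Lemma 1 gives $K\ge T(t/2)\ge T(t)$, so again $U\ge0$.

Put $u=U'(0)=a/2+2a/(K-1)$. Since $1=T(\theta/2)\ge K-a\theta/2$, we have $\theta u\ge K+3$.

We next check that $T(t/2)-T(t)\le at/2$ on $[0,1]$. If $t/2\le t_1$, use $T'\ge-a$ on $[0,t_1]$ and $T\ge T(t_1)$ on $[0,1]$. Otherwise the difference is at most $2\le K+1\le at_1\le at/2$. Together with Lemma 1(iii), this gives $U(t)\le ut$ on $[0,1]$.

By Lemma 1(ii), the odd coefficients of $U$ are nonnegative. Hence $-U(-t)\ge2ut-U(t)\ge ut$ for $t\in[0,1]$. Thus $g\ge u$ on $[-1,0]$, and $g\ge0$ throughout $[-1,1]$.

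Let $Z$ be the final margin, and let $Z^*\ge\theta$ be the margin of a separating vote. The stopping condition gives
$$\theta\,E g(Z)\le E[g(Z)Z^*]\le\max_iS_i(w)\le E[g(Z)Z]+1.$$
The function $g(t)(\theta-t)$ is at least $K+3$ on $[-1,0]$, nonnegative on $[0,\theta]$, and at least $-6$ on $[\theta,1]$. Therefore $(K+3)P(Z\le0)\le7$. □

By Lemma 2, Algorithm 1 attains the critical margin of Theorem 1 up to a constant factor for every $\varepsilon\le1/3$. The bound on its number of updates can be exponential in the largest order, and we make no claim about its practical performance.

## 5 Conclusion and Future Work

We have determined which orders of diversity are needed to exploit a good ensemble hidden in a pool. Order $j$ contributes $1/j$ towards a required total of $\frac12\ln(1/\theta)$. A greedy vote reaches this threshold, and no combiner improves it by more than a constant factor in the margin. Accuracy and label-free diversity do suffice for pruning, but the order of diversity must grow linearly with the size of the ensemble sought.

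Three questions remain open. The first is whether the harmonic law holds for arbitrary mixtures of odd and even orders, where we have proved only the lower bound. The second is the joint dependence on $r$, $s$ and the noise rate. The third is to identify conditions on pools produced by bagging under which low orders suffice.
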